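# On path-dependent forward-backward SDEs with coefficients Lipschitz in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Ren and Touzi [8] proved the local wellposedness of path-dependent forward-backward SDEs whose coefficients are Lipschitz for an integral norm on paths. Their condition is $KL<1$, where $K$ is the Lipschitz constant of the terminal function and $L$ that of the volatility in $z$. We treat the uniform norm, for which the threshold turns out to depend on the dimension of the backward process. In any dimension, local wellposedness in $L^2$ holds if $KL<1/2$, and existence can fail at $KL=1/2$. For a two-dimensional backward process, random coefficients and any $KL>1/2$, a bounded terminal function may admit a continuum of bounded solutions. For a scalar backward process and $p>2$, local uniqueness in $L^p$ holds if $KL<1-1/p$, and this constant is optimal. Existence then holds for $L^p$ data if the terminal function is bounded, or the volatility is bounded in $z$, or the coefficients are deterministic. In the scalar case we also obtain a stability estimate, and a global result when the backward data are bounded and the volatility does not depend on $(X,Y)$.

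## 1 Introduction

A path-dependent forward-backward SDE (FBSDE) is a system

$$
\begin{cases}
dX_t=b_t(X,Y_t,Z_t)\,dt+\sigma_t(X,Y_t,Z_t)\,dW_t, & X_0=x_0,\\
dY_t=-f_t(X,Y_t,Z_t)\,dt+Z_t\,dW_t, & Y_T=g(X),
\end{cases}\tag{1.1}
$$

where $X_t\in\mathbb R^d$, $Y_t\in\mathbb R^n$, and the coefficients may be random and may depend on the past of $X$.

When only the current value of $X$ enters, the contraction method initiated by Antonelli [2] solves (1.1) on a short interval provided that $KL<1$. Local solutions can then be patched together through a decoupling field; see Delarue [5], Ma, Wu, Zhang and Zhang [12], and Fromm and Imkeller [7].

Path-dependent systems were studied by Ji and Yang [9] under monotonicity conditions, and by Nam [13] in connection with superquadratic BSDEs. Aman and Manga [1] treat delays given by a fixed measure, with $\sigma$ independent of $z$. The closest work is that of Hu, Ren and Touzi [8, Theorem 4.1]. They recover the condition $KL<1$ for coefficients which are Lipschitz for the norm

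$$\|\mathrm x\|_{2,t}^2=\int_0^t|\mathrm x(s)|^2ds+|\mathrm x(t)|^2 .$$

This norm excludes functionals as simple as $\max_t\mathrm x(t)$ and $\mathrm x(T/2)$.

Our aim is to find the right condition for the uniform norm. The results are as follows.

1. In any dimension, local wellposedness in $L^2$ holds for $KL<1/2$. Theorem 4.1 states this for a mixed norm, so that it contains [8, Theorem 4.1]. Its proof is the usual contraction combined with Doob's inequality. What is new is that the condition is optimal, and that for $n\ge2$ the constant $1/2$ cannot be raised by restricting to bounded $g$ and bounded solutions.

2. For $n=1$ the threshold for uniqueness in $L^p$ is $1-1/p$. Existence holds in the same range under any one of three additional conditions, which cannot simply be dropped. This is our main result, Theorem 4.2. In particular, if $g$ is bounded and the data have moments of all orders, the whole range $KL<1$ is recovered.

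3. Suppose moreover that $n=1$, $\sigma=\sigma_t(z)$, the backward data are bounded and the forward data have moments of all orders. Then the solution exists as long as an explicit Riccati equation stays below $1/L$ (Theorem 4.3).

Above $1/2$ the contraction argument is not available. We replace it by a special function of the two processes and a running maximum, in the manner of Burkholder's method for martingale inequalities [4, 14]. Existence comes from an approximation whose convergence rests on subsequence splitting, an idea going back to Kadec and Pełczyński [10]. The counterexamples use the martingales of Azéma and Yor [3]. The patching procedure and the notion of dominating ODE are taken from [12, 8].

Sections 2 and 3 introduce the setting and the decoupling field. Section 4 states the main results and gives the examples. Section 5 concerns stability, and Section 6 contains the remaining proofs.

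## 2 Notations and General Assumptions

Let $W$ be a Brownian motion of any finite dimension and $\mathbb F=(\mathcal F_t)_{t\le T}$ its augmented filtration. Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Matrices carry the Frobenius norm. We set

$$\mathcal C=C([0,T],\mathbb R^d),\qquad \|\mathrm x\|_t=\sup_{v\le t}|\mathrm x(v)|,\qquad p^*=\frac p{p-1}.$$

On an interval $[s,T]$, let $\mathbb S^p$ be the space of continuous adapted processes with $\sup|Y_t|\in L^p$. Let $\mathbb H^p$ be the space of progressive processes with $(\int|Z_t|^2dt)^{1/2}\in L^p$. For forward processes the supremum is taken over $[0,T]$.

**Assumption 1** (with exponent $p\ge2$). The coefficients $b,\sigma,f$ are progressive for fixed $\theta=(\mathrm x,y,z)$, and $g(\mathrm x)$ is $\mathcal F_T$-measurable. There are constants $K_0,K,L\ge0$ such that

$$
\begin{aligned}
|b_t(\theta)-b_t(\theta')|\vee|f_t(\theta)-f_t(\theta')|&\le K_0\big(\|\mathrm x-\mathrm x'\|_t+|y-y'|+|z-z'|\big),\\
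|\sigma_t(\theta)-\sigma_t(\theta')|&\le K_0\big(\|\mathrm x-\mathrm x'\|_t+|y-y'|\big)+L|z-z'|,\\
|g(\mathrm x)-g(\mathrm x')|&\le K\|\mathrm x-\mathrm x'\|_T .
\end{aligned}
$$

Moreover,

$$I_0:=|g(0)|+\int_0^T\big(|b_t(0)|+|f_t(0)|\big)dt+\Big(\int_0^T|\sigma_t(0)|^2dt\Big)^{1/2}\in L^p .$$

An *$L^p$ initial path* at time $s$ is an $\mathcal F_s$-measurable, $\mathcal C$-valued variable $\chi$ with $\|\chi\|_s\in L^p$. An *$L^p$ solution from* $(s,\chi)$ is a triple in $\mathbb S^p\times\mathbb S^p\times\mathbb H^p$ which solves (1.1) on $[s,T]$, with $X=\chi$ on $[0,s]$.

The FBSDE is *wellposed in $L^p$ on* $[s_0,T]$ if there is exactly one such solution for each $s\in[s_0,T]$ and each $L^p$ initial path. We denote it by $(X^{s,\chi},Y^{s,\chi},Z^{s,\chi})$.

The difference of two triples is written $(x,y,z)$. It satisfies a variational system

$$dx_t=\beta_t\,dt+\gamma_t\,dW_t,\qquad dy_t=-\phi_t\,dt+z_t\,dW_t,\tag{2.1}$$

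where $\beta,\gamma,\phi$ are the differences of the drifts, volatilities and generators. Constants $C$ may change from line to line, and all constants may depend on the dimensions.

## 3 The decoupling field

**Definition 3.1.** Let the FBSDE be wellposed in $L^p$ on $[s_0,T]$. A *regular decoupling field* is a progressive field $u_t(\mathrm x)$, Lipschitz for $\|\cdot\|_t$ uniformly in $(t,\omega)$, such that $Y^{s,\chi}_t=u_t(X^{s,\chi})$ a.s. for all $s_0\le s\le t\le T$ and all $\chi$.

**Lemma 3.2.** *Let the FBSDE be wellposed in $L^p$ on $[s_0,T]$. Suppose that, for a continuous function $\Gamma$ and all $t,\chi,\chi'$,*

$$|Y_t^{t,\chi}-Y_t^{t,\chi'}|\le\Gamma(t)\|\chi-\chi'\|_t\quad\text{a.s.}\tag{3.1}$$

*Then there is a regular decoupling field such that $u_t$ is $\Gamma(t)$-Lipschitz.*

*Proof.* For $\mathrm x\in\mathcal C$ and $s\le t$ we have

$$|Y^{t,\mathrm x}_t-Y^{s,\mathrm x}_t|\le\Gamma(t)\|X^{s,\mathrm x}-\mathrm x\|_t .$$

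Hence the adapted process $t\mapsto Y_t^{t,\mathrm x}$ is right-continuous in probability. It therefore has a progressive modification $u_t(\mathrm x)$ [6, IV.30]. Choose one for each $\mathrm x$ in a countable dense set $D$.

The set of $(t,\omega)$ at which $u_t$ is $\Gamma(t)$-Lipschitz on $D$ is progressive, and each of its $t$-sections has probability one. Extend $u$ by continuity on this set, and put $u=0$ elsewhere. Any solution satisfies $|Y_t-u_t(\mathrm x)|\le\Gamma(t)\|X-\mathrm x\|_t$ a.s. for all $\mathrm x\in D$. Thus $Y_t=u_t(X)$. ∎

## 4 Main Results

### 4.1 Local wellposedness in any dimension

**Theorem 4.1.** *Let Assumption 1 hold with $p=2$, and suppose that*

$$|g(\mathrm x)-g(\mathrm x')|^2\le K_1^2\|\mathrm x-\mathrm x'\|_{2,T}^2+K_2^2\|\mathrm x-\mathrm x'\|_T^2 .\tag{4.1}$$

*Put $\kappa=(K_1^2+4K_2^2)^{1/2}$. If $\kappa L<1$, there is $\delta=\delta(K_0,K_1,K_2,L)>0$ such that, for $T-s_0\le\delta$, the FBSDE is wellposed in $L^2$ on $[s_0,T]$ and has a regular decoupling field.*

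The case $K_2=0$ contains [8, Theorem 4.1]. The case $K_1=0$, $K_2=K$ gives the condition $KL<1/2$. The proof is in Section 6.

In all our examples $T>0$ is arbitrary, $X$ and $W$ are scalar, $b=f=0$ and $L=1$. Other values of $L>0$ are obtained by scaling $X$. We use

$$B_t=\int_0^t(T-v)^{-1/2}dW_v,\qquad M_t=\max_{v\le t}B_v .$$

The process $B$ is a time-changed Brownian motion whose clock tends to infinity as $t\uparrow T$. For $F\in C^1$, the Azéma–Yor formula [3] reads

$$F(M_t)-F'(M_t)(M_t-B_t)=F(0)+\int_0^tF'(M_v)\,dB_v .\tag{4.2}$$

**Example 4.1 (existence can fail whenever $\kappa L\ge1$).** Let $\kappa\ge1$, $a_1=K_1^2/\kappa^2$ and $a_2=2K_2^2/\kappa^2$, so that $a_1+2a_2=1$. Stop $B$ when $|B|$ reaches $1$. Let $\tau$ be its last zero and $\ell$ its local time at $0$. Then $\ell_T$ is exponential with mean one. Consider the scalar system

$$dX_t=-\operatorname{sgn}(B_t)Z_t\,dW_t,\quad X_0=1,\qquad dY_t=Z_t\,dW_t,\quad Y_T=B_T(a_1X_T+a_2X_\tau).$$

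Condition (4.1) holds by the Cauchy–Schwarz inequality.

Suppose that there is an $L^2$ solution. For $0<\lambda<1/2$ put

$$P=e^{\lambda\ell}B,\qquad Q=e^{\lambda\ell}(\lambda^{-1}-|B|),\qquad J=\mathbb E[X_Te^{\lambda\ell_T}].$$

By Tanaka's formula, $P$ and $Q$ are square integrable martingales with $dP=e^{\lambda\ell}dB$ and $dQ=-\operatorname{sgn}(B)\,dP$. Hence $\langle Y,P\rangle=\langle X,Q\rangle$, and

$$\mathbb E[Y_TP_T]=(\lambda^{-1}-1)J-\lambda^{-1}.$$

The balayage formula [15, VI.4] gives $\mathbb E[H_\tau]=\mathbb E\int_0^TH\,d\ell$ for predictable $H$ with $\sup|H|\in L^1$. Take $H=Xe^{\lambda\ell}$. Since $\ell_\tau=\ell_T$ and $X$ is a martingale, we get $\mathbb E[X_\tau e^{\lambda\ell_T}]=(J-1)/\lambda$. Therefore

$$\mathbb E[Y_TP_T]=a_1J+a_2(J-1)/\lambda .$$

Equating the two expressions gives $(1-a_2)(1-2\lambda)J=1-a_2$, so $J=(1-2\lambda)^{-1}$. But $J\le\|X_T\|_{L^2}(1-2\lambda)^{-1/2}$, which is a contradiction as $\lambda\uparrow1/2$.

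**Example 4.2 (for $n=2$ and $KL>1/2$, bounded solutions need not be unique).** Identify $\mathbb R^2$ with $\mathbb C$ and let $K>1/2$. Solve

$$r'(m)=\sqrt{1-K^2m^2/r(m)^2},\qquad r(0)=1,$$

as long as $r(m)>Km$. The ratio $\rho=r/m$ satisfies

$$m\rho'=\sqrt{1-K^2/\rho^2}-\rho .$$

Since $\rho^2+K^2/\rho^2\ge2K>1$, the right side is bounded above by a negative constant on $[K,\infty)$. Hence $\rho$ reaches $K$ at a finite point $m_1$. On $[0,m_1]$ define

$$F(m)=r(m)\exp\Big(i\int_0^m\frac{Kv}{r(v)^2}\,dv\Big),\qquad D(m)=\sqrt{r(m)^2-K^2m^2}.$$

Then $|F'|=1$, $F(m)=F'(m)\,(D(m)-iKm)$, $D(0)=1$ and $D(m_1)=0$.

Stop $B$, and with it $M$, at the first time when $M-B=D(M)$. This happens no later than the hitting time of $m_1$. Put

$$\bar X=B,\qquad \bar Y=F(M)-F'(M)(M-B).$$

These are bounded martingales, with $d\bar Y=F'(M)\,d\bar X$ by (4.2). Moreover $\bar Y_0=1$ and $\bar Y_T=-iKM_TF'(M_T)$. Define

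$$\sigma_t(z)=\operatorname{Re}\big(\overline{F'(M_t)}\,z\big),\qquad g(\mathrm x)=-iKF'(M_T)\,\big((\max\mathrm x)^+\wedge m_1\big).$$

The function $g$ is bounded and $K$-Lipschitz. For every $\lambda\in[0,1]$, the pair $\lambda(\bar X,\bar Y)$ gives a solution with $X_0=0$, and it is an $L^p$ solution for all $p$.

### 4.2 Local wellposedness for a scalar backward process

We shall use one of the following conditions:

- **(G1)** $\sup_{\mathrm x}|g(\mathrm x)|\in L^p$;
- **(G2)** $\sup_z|\sigma_\cdot(0,0,z)|\in\mathbb H^p$;
- **(G3)** $b,\sigma,f,g$ are deterministic.

**Theorem 4.2.** *Let $n=1$, let Assumption 1 hold with some $p>2$, and suppose that*

$$KL<1-\frac1p .$$

*Fix $\bar K>p^*K$ with $\bar KL<1$. There is $\delta=\delta(p,K_0,K,\bar K,L)>0$ such that the following holds on $[s_0,T]$ whenever $T-s_0\le\delta$.*

1. *There is at most one $L^p$ solution from each initial condition. Any two $L^p$ solutions satisfy $|Y_t-Y_t'|\le\bar K\|X-X'\|_t$.*
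2. *Under (G1), (G2) or (G3), the FBSDE is wellposed in $L^p$ and has a $\bar K$-Lipschitz decoupling field.*
3. *Under (G1) or (G2), every $L^2$ solution from an $L^p$ initial path is an $L^p$ solution. It is therefore unique among $L^2$ solutions.*

The proof is in Section 6. The next example shows that $1-1/p$ cannot be increased, even under (G3).

**Example 4.3.** Let $0<K<1$ and consider

$$dX_t=Z_t\,dW_t,\quad X_0=0,\qquad dY_t=Z_t\,dW_t,\quad Y_T=K\max_{t\le T}X_t .$$

The zero triple is a solution. For $a>0$, stop $B$ at the first time when $a+B=KM$. Then $X=B$, $Y=a+B$ is another solution.

Take $F(m)=(a+(1-K)m)^{1/(1-K)}$ in (4.2). The resulting nonnegative local martingale vanishes at the stopping time, so optional stopping gives $\mathbb P(M_T\ge m)=F(0)/F(m)$. Since $X\ge-a$, this is an $L^p$ solution exactly when $K>1-1/p$.

**Remark 4.1.**

(a) Let $n=1$, let $g$ be bounded, and let $I_0$ have all moments. Taking $p$ large, Theorem 4.2 gives a unique $L^2$ solution of (1.1) for small $T$ whenever $KL<1$. Uniqueness fails at $KL=1$, by a truncation of the example in [5]. Indeed, for $b=f=0$, $\sigma=z$, $x_0=0$ and $g(\mathrm x)=(-1)\vee\mathrm x(T)\wedge1$, every martingale $X=Y$ starting at $0$ with values in $[-1,1]$ is a solution.

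(b) Example 4.1 with $K_1=0$, $K_2=1/2$ shows that part 2 is false if none of (G1)–(G3) is imposed. Example 4.2 shows that part 1 is false for $n=2$.

(c) We do not decide uniqueness at $KL=1-1/p$. Nor do we decide whether Example 4.2 has an analogue with deterministic coefficients.

### 4.3 Regular decoupling field on an arbitrary interval

Let $b_1,b_2$ be Lipschitz constants of $b$ in $\mathrm x$ and $y$, and let $f_1,f_2$ be those of $f$. Our dominating ODE is

$$-\dot\Gamma=f_1+(f_2+b_1)\Gamma+b_2\Gamma^2,\qquad\Gamma(T)=K.\tag{4.3}$$

**Theorem 4.3.** *Let $n=1$ and let Assumption 1 hold for all $p$. Suppose that $\sigma=\sigma_t(z)$, and that $g(\mathrm x)$ and $f_t(\mathrm x,0,0)$ are uniformly bounded. If (4.3) has a solution on $[0,T]$ with $\Gamma(0)L<1$, then (1.1) has a unique $L^2$ solution. For all large $p$, the FBSDE is wellposed in $L^p$ on $[0,T]$, with a decoupling field such that $u_t$ is $\Gamma(t)$-Lipschitz.*

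In particular, if $b$ and $f$ also depend only on $(t,\omega,z)$, the conclusion holds for every $T$ as soon as $KL<1$.

*Proof.* By the standard estimates for Lipschitz BSDEs with bounded data, every $L^2$ solution has $Y$ bounded by a constant independent of the initial condition, and $\int Z\,dW$ is a BMO martingale.

*Step 1.* We show that the difference of two $L^2$ solutions on $[s,T]$ satisfies $|y_s|\le\Gamma(s)\|x\|_s$.

For $\lambda>0$ put $\vartheta=\lambda(1+|z|)z^\top/|z|$, with $\vartheta=0$ where $z=0$. Then

$$z\vartheta=\lambda(|z|+|z|^2),\qquad|\gamma\vartheta|\le L\,z\vartheta .$$

The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale [11, Theorem 2.3]. So $\tilde W=W-\int_s^\cdot\vartheta\,dv$ is a Brownian motion under an equivalent measure $\mathbb Q$. Define

$$N_t=\sup_{s\le v\le t}\Big|\int_s^v\gamma\,d\tilde W\Big|,\qquad \mu_t=\|x\|_s+\int_s^t(|\beta|+Lz\vartheta)\,dv+N_t,\qquad D=y-\Gamma\mu .$$

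Since $\mu_t\ge\|x\|_t$, we have $D_T\le0$.

Work on $\{D_s>0\}$ and let $\tau$ be the first zero of $D$. On $[s,\tau]$ we have $|y|=D+\Gamma\mu$, so (4.3) gives

$$|\phi|+\Gamma|\beta|\le-\dot\Gamma\mu+C_0D+C_0|z|$$

for a constant $C_0$ independent of $\lambda$. Let $c=1-\Gamma(0)L$ and take $\lambda\ge C_0/c$. As $0\le\Gamma\le\Gamma(0)$,

$$dD\ge(c\lambda|z|^2-C_0D)\,dt-\Gamma(0)\,dN+z\,d\tilde W .$$

Let $\tau_j$ be the minimum of $\tau$ and the first time when $\int_s^\cdot|z|^2dv=j$. Put $v_j^2=\mathbb E_s^{\mathbb Q}\int_s^{\tau_j}|z|^2dv$. Doob's inequality gives $\mathbb E^{\mathbb Q}_s[N_{\tau_j}]\le2Lv_j$. Integrating $d(e^{C_0(t-s)}D_t)$, we obtain

$$D_s\le C\,\mathbb E^{\mathbb Q}_s[D_{\tau_j}]+Cv_j-c\lambda v_j^2\le C\,\mathbb E^{\mathbb Q}_s[D_{\tau_j}]+C/\lambda .$$

Now $0\le D_{\tau_j}\le y_{\tau_j}$ is bounded and tends to $0$. Hence $D_s\le C/\lambda$. Letting $\lambda\to\infty$ gives $y_s\le\Gamma(s)\|x\|_s$, and the same holds for $-y_s$.

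*Step 2.* Take $p>2$ with $p^*\Gamma(0)L<1$. Let $\delta$ be given by Theorem 4.2 for the terminal constant $\Gamma(0)$.

Suppose that every $L^p$ initial path at a time in $[t,T]$ has a unique $L^2$ solution, and that this is an $L^p$ solution. This is true for $t=T$. By Step 1 and Lemma 3.2 we obtain a bounded, $\Gamma(t)$-Lipschitz function $u_t$. Comparison with deterministic initial paths, as in that lemma, shows that every $L^2$ solution satisfies $Y_t=u_t(X)$.

Apply Theorem 4.2 under (G1) on $[(t-\delta)^+,t]$, with terminal function $u_t$, and concatenate. The property extends to $[(t-\delta)^+,T]$. Finitely many steps cover $[0,T]$. ∎

## 5 Stability of path-dependent FBSDE

In the range of Theorem 4.2, an $L^p$ perturbation of the data controls a small moment of the difference of the solutions. None of (G1)–(G3) is needed.

**Theorem 5.1.** *Let $n=1$, let Assumption 1 hold with $p\ge2$, and let $KL<1-1/p$. There are $\delta,\alpha,C>0$, depending only on $p,K_0,K,L$, with the following property. Let $T-s\le\delta$ and let $(X,Y,Z)$ be an $L^p$ solution from $(s,\chi)$. Let $\Theta'=(X',Y',Z')$ be an $L^p$ solution from $(s,\chi')$ of an FBSDE with coefficients $(b',\sigma',f',g')$. Then*

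$$\mathbb E\Big[\big(\|X-X'\|_T+\sup_t|Y_t-Y_t'|\big)^\alpha\Big]\le C\|\mathcal E\|_{L^p}^\alpha,$$

*where, with $\Delta b=b-b'$ and similarly for the other coefficients,*

$$\mathcal E=\|\chi-\chi'\|_s+|\Delta g(X')|+\int_s^T\big(|\Delta b_t|+|\Delta f_t|\big)(\Theta')\,dt+\Big(\int_s^T|\Delta\sigma_t(\Theta')|^2dt\Big)^{1/2}.$$

*Proof.* Apply Lemma 6.3 below with $e^0=|\Delta g(X')|$, $e^1=(|\Delta b|+|\Delta f|)(\Theta')$ and $e^2=|\Delta\sigma(\Theta')|$. ∎

## 6 Technical proofs

### 6.1 The Picard map

Fix $(s,\chi)$ and let $h=T-s\le1$. Given $(\tilde Y,\tilde Z)$, let $X$ solve the forward equation with $(\tilde Y,\tilde Z)$ in place of $(Y,Z)$. Define $(Y,Z)=\Phi(\tilde Y,\tilde Z)$ by

$$Y_t=g(X)+\int_t^Tf_v(X,\tilde Y_v,\tilde Z_v)\,dv-\int_t^TZ_v\,dW_v .$$

*Proof of Theorem 4.1.* Consider two inputs and two initial paths, and put

$$\eta=\|\Delta\tilde Y\|_{\mathbb S^2},\qquad\zeta=\|\Delta\tilde Z\|_{\mathbb H^2},\qquad c=\big\|\|\Delta\chi\|_s\big\|_{L^2}.$$

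Write $\varrho$ for any quantity bounded by $C_Tc+C\sqrt h(\eta+\zeta)$, where only $C_T$ depends on $T$. We have

$$\|\Delta\sigma\|_{\mathbb H^2}\le L\zeta+K_0\sqrt h\,(\|\Delta X\|_{\mathbb S^2}+\eta).$$

The $L^2$ norms of $\int|\Delta b|\,dt$ and $\int|\Delta f|\,dt$ are at most $K_0\sqrt h\,(\|\Delta X\|_{\mathbb S^2}+\eta+\zeta)$. For small $h$, Doob's inequality and Itô's isometry give

$$\|\Delta X\|_{\mathbb S^2}\le2L\zeta+\varrho,\qquad\|\Delta X_T\|_{L^2}\le L\zeta+\varrho .$$

By (4.1), the terminal values differ in $L^2$ by at most $\kappa L\zeta+\varrho$. Therefore

$$\|\Delta Z\|_{\mathbb H^2}\le\kappa L\zeta+\varrho,\qquad\|\Delta Y\|_{\mathbb S^2}\le2\kappa L\zeta+\varrho .\tag{6.1}$$

With $c=0$, the map $\Phi$ thus has Lipschitz constant at most $\kappa L+Ch^{1/4}$ for the norm $\zeta+h^{1/4}\eta$. For small $h$ it is a contraction.

For two fixed points with different initial paths, (6.1) gives first $\zeta+h^{1/4}\eta\le Cc$, and then $\|\Delta Y_s\|_{L^2}\le Cc$. Solutions can be pasted along any event $E\in\mathcal F_s$. Applying the last bound to $1_E\chi+1_{E^c}\chi'$ and $\chi'$ yields (3.1) with a constant $\Gamma$. Lemma 3.2 concludes the proof. ∎

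Put $\mathcal N(Y,Z)=\|Y\|_{\mathbb S^p}+\|Z\|_{\mathbb H^p}$.

**Lemma 6.1.** *Let Assumption 1 hold with exponent $p$. Let $\tilde{\mathcal N}=\mathcal N(\tilde Y,\tilde Z)<\infty$ and $J\ge\|I_0+\|\chi\|_s\|_{L^p}$. Suppose that one of the following holds:*

- *(a) $\|g(X)\|_{L^p}\le J$;*
- *(b) $|\sigma_t(X,\tilde Y_t,\tilde Z_t)|\le\varsigma_t+C_0(\|X\|_t+|\tilde Y_t|)$, with $\|\varsigma\|_{\mathbb H^p}\le J$.*

*If $h$ is small in terms of $p,K_0,K,L,C_0$, then*

$$\|X\|_{\mathbb S^p}\le C(J+\tilde{\mathcal N}),\qquad\mathcal N(Y,Z)\le CJ+\tfrac12\tilde{\mathcal N}.$$

*Proof.* The Burkholder–Davis–Gundy (BDG) inequality gives the first bound. Under (b) it gives the better bound $C(J+\sqrt h\,\tilde{\mathcal N})$. In both cases the $L^p$ norm of $|g(X)|+\int_s^T|f_t(X,\tilde Y_t,\tilde Z_t)|\,dt$ is therefore at most $C(J+\sqrt h\,\tilde{\mathcal N})$. Up to a constant, this norm dominates $\mathcal N(Y,Z)$, by the inequalities of Doob and BDG. ∎

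Under (G1) or (G2), the Picard iterates started at $0$ thus remain bounded for $\mathcal N$. Fatou's lemma gives the following consequence.

**(P)** *In Theorem 4.1, suppose also that $I_0,\|\chi\|_s\in L^p$ and that (G1) or (G2) holds. Then the solution is an $L^p$ solution, provided that $h$ is small in terms of $p$ and the Lipschitz constants.*

### 6.2 A priori estimates for $n=1$

**Lemma 6.2.** *Let $p\ge2$, $p^*K<\bar K$ and $\bar KL<1$. There are $\delta,C>0$ and $\alpha\in(0,1)$, depending only on $p,K_0,K,\bar K,L$, with the following property.*

*Let $T-s\le\delta$. Let $(x,y,z)$ satisfy (2.1) on $[s,T]$, with $y\in\mathbb S^p$ scalar and $x$ continuous on $[0,T]$. Let $A\ge0$ be continuous, adapted and nondecreasing, with $A_T\in L^p$. Put $m_t=\|x\|_t\vee A_t$ and suppose that*

$$|\beta|\vee|\phi|\le K_0(m+|y|+|z|),\qquad|\gamma|\le K_0(m+|y|)+L|z|,\qquad|y_T|\le Km_T .\tag{6.2}$$

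*Then, with $\Xi_t=(\mathbb E_t[A_T^p])^{1/p}$,*

$$|y_t|\le\bar K\max(\|x\|_t,\,2\Xi_t),\qquad s\le t\le T.\tag{6.3}$$

*If moreover $\|x\|_s\le A_s$, then*

$$\mathbb E\big[(\|x\|_T+\sup_t|y_t|)^\alpha\big]\le C\|A_T\|_{L^p}^\alpha .\tag{6.4}$$

*Proof. Step 1: a special function.* Let $k=1-1/p$ and $c=2/(p(p-1))$. For $\mu>0$, $|x|\le\mu$ and $\eta\in\mathbb R$, define

$$U(x,\eta,\mu)=\mu^{p-2}\Big[(\eta-k\mu)^2+c\mu(\eta-k\mu)-\big((|x|-k\mu)^+\big)^2\Big].$$

Put $w=(|x|/\mu-k)^+\in[0,1/p]$. Using $(p-1)(c-2k)=-2(p-2)$ and $p(k^2-ck)=p-2-1/p$, we find

$$\partial_\mu U=(p-2)\mu^{p-3}(\eta-\mu)^2+\mu^{p-1}\Big[-\frac1p+2kw-(p-2)w^2\Big].$$

The last bracket is at least $-1/p$, and it vanishes at $w=1/p$. Hence

$$\partial_\mu U\ge0\ \text{ if }|x|=\mu,\qquad\partial_\mu U\ge-\mu^{p-1}\ \text{ if }|x|\le\mu .\tag{6.5}$$

Since $K/\bar K<k$, we may fix $k'$ with $\max(K/\bar K,\,k-c)<k'<k$. Put $\varepsilon_0=(k-k')(c-k+k')\in(0,1)$. Directly from the definition,

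$$U\le-\varepsilon_0\mu^p\ \text{ if }\eta=k'\mu,\qquad U\ge\frac cp\,\mu^p\ \text{ if }\eta\ge\mu .\tag{6.6}$$

*Step 2: proof of (6.3).* Fix $t$ and $\varepsilon>0$. For $v\ge t$ set

$$\eta_v=y_v/\bar K,\qquad\zeta_v=z_v/\bar K,\qquad\mu_v=m_v\vee(2\Xi_t+\varepsilon).$$

Work on the event $E=\{\eta_t\ge\mu_t\}$. Let $\tau$ be the first time after $t$ at which $\eta=k'\mu$. The terminal inequality in (6.2) gives $\tau\le T$. On $[t,\tau]$ we have $|x|\le\mu\le\eta/k'$. Consider

$$V_v=U(x_v,\eta_v,\mu_v)+\Lambda(v-t)\mu_v^{p-2}\eta_v^2,\qquad\text{where }\Lambda\delta\le\varepsilon_0 .$$

The function $((|x|-k\mu)^+)^2$ is $C^1$, and its Hessian in $x$ lies between $0$ and $2I$ in the sense of distributions. After mollification in $x$, Itô's formula thus holds for $V$ as an inequality, in which the second-order term in $x$ is bounded below by $-\mu^{p-2}|\gamma|^2$.

By (6.2), the $dv$-terms on $[t,\tau]$ are at least

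$$\mu^{p-2}\Big[\big(1-(\bar KL)^2\big)|\zeta|^2-C\eta|\zeta|-C\eta^2+\Lambda\eta^2\Big].$$

Here $C$ does not depend on $\Lambda$, because $\Lambda\delta\le1$. Choose $\Lambda$ so that this expression is nonnegative, and then choose $\delta\le\varepsilon_0/\Lambda$.

By (6.5), the $d\mu$-terms are at least $-\mu^{p-1}1_{\{|x|<\mu\}}\,d\mu$. On $\{|x|<\mu\}$, the measure $d\mu$ is carried by $\{\mu=A\}$. Hence

$$\int_t^\tau\mu^{p-1}1_{\{|x|<\mu\}}\,d\mu\le A_T^p/p .$$

On $[t,\tau]$ we also have $|V|\le C\sup|y|^p$, which is integrable. We may therefore localize, take conditional expectations and pass to the limit. By (6.6), $V_\tau\le0$, and on $E$

$$\frac cp\,\mu_t^p\le V_t\le\mathbb E_t[V_\tau]+\frac1p\,\Xi_t^p\le\frac1p\,\Xi_t^p .$$

This is impossible, since $\mu_t>2\Xi_t$ and $2^pc\ge1$. Thus $\mathbb P(E)=0$.

The same argument applies to $-y$. Let $\varepsilon\downarrow0$ and note that $A_t\le\Xi_t$. This proves (6.3) for each $t$, and by continuity for all $t$ simultaneously.

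*Step 3: proof of (6.4).* Fix $L'\in(L,1/\bar K)$. By (6.2) and Young's inequality, the drift of $|x|^2-L'^2y^2$ is at most $C(m^2+y^2)$.

For $\varepsilon>0$ and $R>1$ define

$$\rho=T\wedge\inf\{t\ge s:2\Xi_t\ge\varepsilon\},\qquad\tau_0=s,\qquad\tau_j=\inf\{t\ge s:|x_t|\ge\varepsilon R^j\}\quad(j\ge1).$$

Work on $\{2\Xi_s<\varepsilon\}\cap\{\tau_j\le\rho\}$. There $|x_{\tau_j}|\le\varepsilon R^j$. On $[\tau_j,\tau_{j+1}\wedge\rho]$ we have $m\le\varepsilon R^{j+1}$ and, by (6.3), $|y|\le\bar K\varepsilon R^{j+1}$. Optional stopping applied to $|x|^2-L'^2y^2$ gives

$$\mathbb P(\tau_{j+1}\le\rho\,|\,\mathcal F_{\tau_j})\le R^{-2}+(L'\bar K)^2+C\delta=:q .$$

Take $R$ large and $\delta$ small, so that $q<1$.

Let $a>\|A_T\|_{L^p}$. Doob's inequality gives $\mathbb P(2\sup_t\Xi_t\ge\varepsilon)\le(2a/\varepsilon)^p$. Consequently

$$\mathbb P\Big(\|x\|_T+\sup_t|y_t|>(1+\bar K)\varepsilon R^j\Big)\le q^j+(2a/\varepsilon)^p .$$

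Take $\varepsilon=aR^j$, and choose $\alpha\in(0,1)$ with $R^{2\alpha}\max(q,R^{-p})<1$. Summing these tail bounds over $j$ shows that the left side of (6.4) is at most $Ca^\alpha$. ∎

**Lemma 6.3.** *Let $p\ge2$ and $p^*KL<1$. There are $\delta,C>0$ and $\alpha\in(0,1)$, depending only on $p,K_0,K,L$, with the following property. Let $T-s\le\delta$, and let $(x,y,z)$ satisfy (2.1) with $y\in\mathbb S^p$ scalar. Suppose that, for nonnegative measurable $e^0,e^1,e^2$, not necessarily adapted,*

$$
\begin{aligned}
|\beta_t|\vee|\phi_t|&\le K_0(\|x\|_t+|y_t|+|z_t|)+e^1_t,\\
|\gamma_t|&\le K_0(\|x\|_t+|y_t|)+L|z_t|+e^2_t,\\
|y_T|&\le K\|x\|_T+e^0 .
\end{aligned}
$$

*Then $\mathbb E[(\|x\|_T+\sup_t|y_t|)^\alpha]\le C\|\mathcal E\|_{L^p}^\alpha$, where*

$$\mathcal E=\|x\|_s+e^0+\int_s^Te^1_t\,dt+\Big(\int_s^T(e_t^2)^2dt\Big)^{1/2}.$$

*Proof.* We may assume that $\mathcal E\in L^p$. Let $\beta',\phi',\gamma'$ be the projections of $\beta,\phi,\gamma$ on the centred balls whose radii are the bounds above without $e^1,e^2$. The remainders $\beta'',\phi'',\gamma''$ are progressive, and are bounded by $e^1,e^1,e^2$ respectively. Put

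$$x''=\int_s^\cdot\beta''\,dt+\int_s^\cdot\gamma''\,dW,\qquad y''=-\int_s^\cdot\phi''\,dt,\qquad x'=x-x'',\qquad y'=y-y'',$$

with $x''=0$ on $[0,s]$, and

$$\tilde A_t=\|x\|_s+\|x''\|_t+\sup_{s\le v\le t}|y''_v|+\sup_{s\le v\le t}\mathbb E_v[e^0].$$

The inequalities of Doob and BDG give $\|\tilde A_T\|_{L^p}\le C\|\mathcal E\|_{L^p}$. Moreover

$$\|x\|_t+|y_t|\le\|x'\|_t+|y'_t|+\tilde A_t,\qquad|y_T'|\le K\|x'\|_T+(K+1)\tilde A_T .$$

Choose $K'>K$ with $p^*K'L<1$, and set $A=\max\big(1,\frac{K+1}{K'-K}\big)\tilde A$. Then $(x',y',z)$ satisfies (6.2) with constants $(2K_0,K',L)$. Apply (6.4), and add back $(x'',y'')$. ∎

### 6.3 Proof of Theorem 4.2

Choose $p_0\in(2,p)$ with $p_0^*K<\bar K$. Take $\delta$ small enough for Lemmas 6.2 and 6.3 with exponent $p_0$. It will be reduced below, in terms of the same constants only.

*Proof of part 1.* Apply Lemma 6.2 with $A=0$. Inequality (6.3) is the Lipschitz bound, and (6.4) gives uniqueness.

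*Proof of part 3.* Let $(X,Y,Z)$ be an $L^2$ solution. Under (G1), it also solves the FBSDE whose terminal function is the fixed variable $g(X)\in L^p$. For that system $\kappa=0$. Under (G2), it solves the FBSDE with volatility $(\mathrm x,y)\mapsto\sigma_t(\mathrm x,y,Z_t)$. For that system $L=0$. In both cases Theorem 4.1 and (P) show that it is an $L^p$ solution.

*Proof of part 2.* Fix $(s,\chi)$. By part 1 and Lemma 3.2, it suffices to construct one $L^p$ solution.

*Step 1: approximating systems.* Take a uniform grid $s=t_0<\dots<t_N=T$ with mesh $h$. For $t\ge s$, let $t_i$ be the last grid point not exceeding $t$. Let $\Pi_t\mathrm x$ be the path which equals $\mathrm x$ on $[0,s]$, interpolates $\mathrm x$ linearly at $t_0,\dots,t_i$, and is constant afterwards. The map $\Pi_t$ is linear, and

$$\|\Pi_t\mathrm x\|_t\le\|\mathrm x\|_t,\qquad\|\Pi_t\mathrm x-\mathrm x\|_t\le w_h(\mathrm x):=\max_i\sup_{v,v'\in[t_i,t_{i+1}]}|\mathrm x(v)-\mathrm x(v')| .$$

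For an integer $j\ge1$, let $\pi_j$ be the projection on the centred ball of radius $j$. Consider the coefficients

$$b_t(\Pi_t\mathrm x,y,z),\qquad\sigma_t(\Pi_t\mathrm x,y,\pi_jz),\qquad f_t(\Pi_t\mathrm x,y,z),\qquad g(\Pi_T\mathrm x).\tag{6.7}$$

They satisfy Assumption 1 with the same constants and the same $I_0$, so part 1 applies to them.

Let $t\in(t_i,t_{i+1}]$ and suppose that (6.7) is wellposed in $L^p$ on $[t,T]$. The equations on $[t,T]$ do not involve the initial path on $(t_i,t)$, so we may replace it there by an affine function. Part 1 then gives

$$|Y_t^{t,\chi^1}-Y_t^{t,\chi^2}|\le\bar K|\chi^1_t-\chi^2_t|\qquad\text{whenever }\chi^1=\chi^2\text{ on }[0,t_i].\tag{6.8}$$

We claim that, for small $h$, the system (6.7) is wellposed in $L^p$ on $[s,T]$. We argue by backward induction. Suppose that this holds on $[t_{i+1},T]$, with the field $u$ given by Lemma 3.2. Let $\chi^1$ be an initial path at a time $t\in[t_i,t_{i+1})$.

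For $\xi\in\mathbb R^d$, let $G(\xi)$ be the value of $u_{t_{i+1}}$ on the path which follows $\chi^1$ up to $t_i$ and then moves affinely to $\xi$ at $t_{i+1}$. The function $G$ is $\bar K$-Lipschitz and $G(0)\in L^p$.

On $[t,t_{i+1}]$ impose the terminal condition $G(X_{t_{i+1}})$. Theorem 4.1 applies with $K_1=\bar K$ and $K_2=0$. Because of $\pi_j$, condition (G2) holds, so (P) gives an $L^p$ solution. By (6.8), its terminal value equals $u_{t_{i+1}}(X)$. It can therefore be concatenated with the solution from $(t_{i+1},X)$. Uniqueness follows from part 1, and the claim is proved.

*Step 2: uniform bounds.* Let $(X,Y,Z)$ be the solution of (6.7) from $(s,\chi)$, and let $\hat\sigma$ be the volatility of $X$. We claim that

$$\|X\|_{\mathbb S^p}+\mathcal N(Y,Z)\le C_*,\tag{6.9}$$

with $C_*$ independent of $j$ and $h$. Under (G1) or (G2), this is Lemma 6.1 applied at the fixed point.

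Assume (G3). For a deterministic initial path at time $t$, Step 1 can be carried out in the filtration of $(W_v-W_t)_{v\ge t}$. By uniqueness, $u_t$ is then a.s. equal to a deterministic function.

Let $t_i\le t<t'\le t_{i+1}$. The variable $u_{t'}(X_{\cdot\wedge t})$ is $\mathcal F_t$-measurable. By (6.8) it lies within $\bar K|X_{t'}-X_t|$ of $Y_{t'}$. Hence

$$\mathbb E_t\big[|Y_{t'}-\mathbb E_t[Y_{t'}]|^2\big]\le\bar K^2\,\mathbb E_t\big[|X_{t'}-X_t|^2\big].$$

Sum this inequality over a partition of $[t,t']$, condition on $\mathcal F_t$, and let the mesh of the partition tend to zero. The drift terms disappear by dominated convergence, leaving

$$\mathbb E_t\int_t^{t'}|Z_v|^2dv\le\bar K^2\,\mathbb E_t\int_t^{t'}|\hat\sigma_v|^2dv .$$

As $t,t'$ are arbitrary, $|Z|\le\bar K|\hat\sigma|$ almost everywhere. Since $\bar KL<1$, it follows that

$$|\hat\sigma_t|\le(1-\bar KL)^{-1}\big(|\sigma_t(0)|+K_0(\|X\|_t+|Y_t|)\big).$$

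Case (b) of Lemma 6.1 now gives (6.9).

*Step 3: choice of the mesh.* Fix $j$. We have $|\hat\sigma_t|\le|\sigma_t(0)|+Lj+K_0(\|X\|_t+|Y_t|)$. By BDG and (6.9),

$$\mathbb E[w_h(X)^p]\le C\,\mathbb E\Big[\max_i\Big(\int_{t_i}^{t_{i+1}}|b_t(0)|\,dt\Big)^p+\sum_i\Big(\int_{t_i}^{t_{i+1}}|\sigma_t(0)|^2dt\Big)^{p/2}\Big]+Ch^{p/2-1}(j^p+C_*^p).$$

Since $p>2$, the right side tends to zero with $h$, by dominated convergence. Choose $h=h_j$ so that the corresponding solution $(X^j,Y^j,Z^j)$ satisfies

$$\|w^j\|_{L^p}\le1/j,\qquad\text{where }w^j=w_{h_j}(X^j).$$

*Step 4: the truncation error.* For $j<l$ and all $z,z'$,

$$|\pi_jz-\pi_lz'|\le|z-z'|+(|z|\wedge|z'|-j)^+ .$$

This follows from the triangle inequality, passing through $\pi_jz'$ or through $\pi_lz$. The difference of the $j$-th and $l$-th solutions thus satisfies the hypotheses of Lemma 6.3 with

$$e^0=K(w^j+w^l),\qquad e^1=K_0(w^j+w^l),\qquad e^2=e^1+Lr^{j,l},$$

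where $r^{j,l}=(|Z^j|\wedge|Z^l|-j)^+$.

The functions $v_j=|Z^j|^2$ are bounded in $L^1(dt\otimes\mathbb P)$, but are not known to be uniformly integrable. The minimum in $r^{j,l}$ makes this unnecessary. Pass to a subsequence along which

$$a_N=\lim_l\mathbb E\int_s^T(v_l\wedge N)\,dt$$

exists for every integer $N$. Then $a_N\uparrow a_\infty<\infty$. For $N\ge j$,

$$(r^{j,l})^2\le(v_j\wedge v_l-j)^+\le(v_j-N)^++(v_l\wedge N-v_l\wedge j).$$

Integrate, let $l\to\infty$, and then let $N\to\infty$. We obtain

$$\limsup_l\|r^{j,l}\|_{\mathbb H^2}^2\le a_\infty-a_j\longrightarrow0\qquad(j\to\infty).$$

By (6.9), the $r^{j,l}$ are bounded in $\mathbb H^p$. Interpolation gives $\lim_j\limsup_l\|r^{j,l}\|_{\mathbb H^{p_0}}=0$.

*Step 5: passage to the limit.* Lemma 6.3 with exponent $p_0$ yields

$$\lim_j\limsup_l\ \mathbb E\Big[\big(\|X^j-X^l\|_T+\sup_t|Y^j_t-Y^l_t|\big)^\alpha\Big]=0 .$$

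By the triangle inequality, $(X^j,Y^j)$ is Cauchy for uniform convergence in probability. By (6.9) and $p>2$, it is Cauchy in $\mathbb S^2$. Itô's formula for $|Y^j-Y^l|^2$, together with (6.9), gives

$$\|Z^j-Z^l\|_{\mathbb H^2}^2\le C\|Y^j-Y^l\|_{\mathbb S^2}.$$

Hence $Z^j$ is Cauchy in $\mathbb H^2$.

Let $(X,Y,Z)$ be the limit. Then $\pi_jZ^j\to Z$ in $\mathbb H^2$. With $\Pi^j$ the interpolation on the $j$-th grid,

$$\sup_t\|\Pi^j_tX^j-X\|_t\le w^j+\|X^j-X\|_T\longrightarrow0\quad\text{in }L^2 .$$

We may thus pass to the limit in the equations, and $(X,Y,Z)$ solves (1.1) from $(s,\chi)$. It is an $L^p$ solution by (6.9) and Fatou's lemma. ∎
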